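# A Sharp Dimension Threshold for Difference-Based Tuning of Partial Splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many linear covariates a partial spline model can contain before a tuning rule proposed by Cheng, Zhang and Shang breaks down. The rule subtracts a difference-based estimate of the linear part and applies generalized cross-validation to the residuals. We assume equally spaced knots, a fixed difference sequence, i.i.d. errors with four moments, a non-polynomial Sobolev curve, and covariates that are linear transforms of i.i.d. sub-Gaussian variables with bounded density. The ratio of dimension to sample size, $d/n$, tends to $\kappa<1$.

The rule is asymptotically optimal when $\kappa=0$. For first differences and a penalty of order $m$, there is an explicit threshold for $\kappa$. Below it, the rule attains the optimal rate. Above it, the selected spline has order $n$ degrees of freedom and is inconsistent, however the linear coefficients are re-estimated. The threshold is $0.1387\ldots$ for linear splines and less than $0.222$ for cubic splines, and the transition is discontinuous when $m\ge2$. Some fixed difference sequence retains the optimal rate if and only if $\kappa<1/2-1/(4m)$. A corrected criterion is asymptotically optimal for every $\kappa<1$.

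**Short title:** Tuning Threshold for Partial Splines

## 1 Introduction

### 1.1 Background

A partial spline model combines a linear effect with a smooth curve:
$$Y_i=\mathbf x_i'\beta+f(t_i)+\epsilon_i,\qquad i=1,\dots,n.\tag{1}$$
Here $\beta\in\mathbb R^d$, and $f$ lies in the Sobolev space $\mathcal W_m$ of order $m\ge1$ on $[0,1]$. Its roughness is $J_f^2=\int_0^1(f^{(m)})^2$; see Wahba (1990).

Cheng, Zhang and Shang (2013), henceforth CZS, combine the penalty $\lambda J_f^2$ with an adaptive LASSO penalty on $\beta$. For fixed $d$, they show that $\hat f$ attains the rate $n^{-m/(2m+1)}$ with $J_{\hat f}=O_P(1)$. They also establish the oracle property for $d=o(n^{1/3})$. Müller and van de Geer (2015) and Yu, Levine and Cheng (2019) obtain rates in much higher dimensions under sparsity. In these results, $\lambda$ is a deterministic sequence of a prescribed order.

### 1.2 Parameter Tuning for Partial Splines

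In practice $\lambda$ is chosen from the data. One rule in Section 4.2 of CZS starts from the difference-based estimate $\tilde\beta$ of Yatchew (1997). It then applies generalized cross-validation (GCV; Craven and Wahba, 1979) to $Y_i-\mathbf x_i'\tilde\beta$, as though the linear part were known. We call this the *substitution rule*.

CZS justify the rule by noting that $\tilde\beta$ converges faster than $\hat f$. Since the error of $\tilde\beta$ has order $\sqrt{d/n}$, this argument covers $d=o(n^{1/(2m+1)})$. Their largest simulation design has $d/n=0.3$ and $0.6$. We ask how far the validity of the rule extends.

We give a sharp answer under Conditions R1–R4 below. These require equally spaced knots, a curve bounded away from the null space of the penalty, and covariates built from independent continuous sub-Gaussian variables. For a fixed difference sequence, we show the following.

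(i) The rule is asymptotically optimal for every admissible sequence of curves exactly when $d=o(n)$.

(ii) With first differences, it retains the optimal rate until $d/n$ reaches an explicit threshold. Beyond that threshold the fitted curve is inconsistent, even if the true $\beta$ is supplied after tuning.

(iii) No difference sequence avoids this failure when $\lim d/n\ge1/2-1/(4m)$, and this bound is best possible. For cubic splines it equals $3/8$.

The cause is that differencing fits $\beta$ mainly to high frequencies. It removes noise there and adds noise at low frequencies, so independent errors produce correlated residuals.

Section 2 defines the rule, and Section 3 states the main results. Section 4 gives a corrected criterion. Section 5 discusses limitations, and Section 6 contains the proofs.

## 2 Method

Write (1) as $\mathbf y=X\beta+\mathbf f+\epsilon$, and put $\|\mathbf u\|_n^2=\|\mathbf u\|^2/n$. A *difference sequence* is a fixed nonzero real vector $(\alpha_0,\dots,\alpha_p)$ with $\sum_j\alpha_j=0$. Define
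$$(D\mathbf u)_i=\sum_{j=0}^p\alpha_ju_{i+j}\quad(1\le i\le n-p),\qquad W=D'D,\qquad \tilde\beta=(X'WX)^{-1}X'W\mathbf y.$$
First differences correspond to $(1,-1)$. With $\Pi=X(X'WX)^{-1}X'W$, the residual vector is
$$\mathbf r=\mathbf y-X\tilde\beta=(I-\Pi)(\mathbf f+\epsilon).$$
Given $X$, its covariance is $\sigma^2\Sigma$, where $\Sigma=(I-\Pi)(I-\Pi)'$.

Let $A(\lambda)\mathbf u$ be the fitted values of the natural spline minimizing $n^{-1}\sum_i\{u_i-g(t_i)\}^2+\lambda J_g^2$. Its degrees of freedom are $\nu(\lambda)=\operatorname{tr}A(\lambda)$. The substitution rule selects a minimizer $\hat\lambda$ of
$$\mathrm{GCV}(\lambda)=\frac{\|\{I-A(\lambda)\}\mathbf r\|_n^2}{\{1-\nu(\lambda)/n\}^2}$$
over $[0,\infty]$, with the endpoints defined by continuity. We measure its performance by the loss
$$L(\lambda)=\|A(\lambda)\mathbf r-\mathbf f\|_n^2.$$

For $\mathbf b\in\mathbb R^d$, let $\hat f_{\mathbf b}$ be the spline with parameter $\hat\lambda$ fitted to $\mathbf y-X\mathbf b$. When tuned by the substitution rule, the curve estimate of CZS has this form for every choice of LASSO weights and penalty level.

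## 3 Statistical Theory

The following conditions are assumed throughout.

- **R1.** $t_i=i/n$ and $d/n\to\kappa\in[0,1)$. The vector $\beta$ is arbitrary.
- **R2.** $X=ZR^{1/2}$, where $R$ is any positive definite matrix. The entries of $Z$ are i.i.d. from a fixed sub-Gaussian law with mean zero, variance one and bounded density.
- **R3.** The errors are independent of $X$ and i.i.d. from a fixed law with mean zero, variance $\sigma^2>0$ and finite fourth moment.
- **R4.** The curve $f$ may depend on $n$, but $\|f\|_2+J_f$ is bounded. Its $\|\cdot\|_n$-distance from the polynomials of degree less than $m$ is bounded away from zero for large $n$.

Condition R2 includes centered uniform covariates and centered Gaussian covariates with any nonsingular covariance. Condition R4 holds for every fixed $f\in\mathcal W_m$ that is not a polynomial of degree less than $m$.

Write $\langle h\rangle=\pi^{-1}\int_0^\pi h(\omega)\,d\omega$, and let $w(\omega)=|\sum_j\alpha_je^{\mathrm ij\omega}|^2$. Since $w>0$ almost everywhere, there is a unique $\gamma\ge0$ with $\langle(1+\gamma w)^{-1}\rangle=1-\kappa$. Set
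$$s=(1+\gamma w)^{-2},\qquad \bar s=\langle s\rangle,\qquad v=\frac{\langle w(1+\gamma w)^{-1}\rangle}{\langle ws\rangle}.$$
Lemma 1 will show that $v\sigma^2s$ acts as the spectral density of the residual noise. Note that $s(0)=1$.

For $0\le\mu<\infty$, define
$$k(\omega)=\Big\{\sum_{j\in\mathbb Z}(\omega+2\pi j)^{-2m}\Big\}^{-1},\qquad a_\mu=\frac1{1+\mu k},\qquad \rho_\mu=\frac{k}{1+\mu k},$$
with $k(0)=0$, and
$$G(\mu)=\frac{\langle s\rho_\mu^2\rangle}{\langle\rho_\mu\rangle^2},\qquad \Delta(\mu)=\frac{G(\mu)-\bar s}{\langle a_\mu\rangle}.\tag{2}$$
These functions extend continuously to $[0,\infty]$, with
$$G(\infty)=\bar s,\qquad \Delta(\infty)=2\bar s-1-\frac1{2m}.$$
The results are stated in terms of
$$\Delta_*=\min_{0\le\mu\le\infty}\Delta(\mu),\qquad \tau=\frac{\Delta(\infty)}{1-1/(2m)}.$$
We have $\tau\le1$, with equality exactly when $\kappa=0$.

### 3.1 Asymptotic Results for the Selected Spline

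The sign of $\Delta_*$ determines whether the rule works.

**Theorem 1.** *Suppose that $\Delta_*>0$.*

*(a) We have $\nu(\hat\lambda)=O_P(n^{1/(2m+1)})$, $L(\hat\lambda)=O_P(n^{-2m/(2m+1)})$, and*
$$\frac{L(\hat\lambda)}{\inf_\lambda L(\lambda)}\le\frac1\tau+o_P(1).$$

*(b) For any estimator $\hat\beta$ with $\|X(\hat\beta-\beta)\|_n=O_P(n^{-m/(2m+1)})$,*
$$\|\hat f_{\hat\beta}-f\|_n=O_P(n^{-m/(2m+1)}),\qquad J_{\hat f_{\hat\beta}}=O_P(1).$$

Part (b) gives the two nonparametric conclusions of Theorem 1 in CZS with a data-driven $\lambda$. Both conclusions fail when the sign changes.

**Theorem 2.** *Suppose that $\Delta_*<0$. The set $\mathcal M$ of minimizers of $G$ is a compact subset of $[0,\infty)$, and the distance from $n^{2m}\hat\lambda$ to $\mathcal M$ tends to zero in probability. There is $c>0$ such that, with probability tending to one,*
$$\nu(\hat\lambda)\ge cn,\qquad \inf_{\mathbf b\in\mathbb R^d}\|\hat f_{\mathbf b}-f\|_n\ge c,\qquad \inf_{\mathbf b\in\mathbb R^d}J_{\hat f_{\mathbf b}}\ge cn^m.$$

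*Remark.* Theorem 2 includes the case $\beta=0$. Irrelevant covariates alone can therefore cause the failure, and perfect variable selection afterwards cannot repair it.

**Corollary 1.** *The ratio $L(\hat\lambda)/\inf_\lambda L(\lambda)$ tends to one in probability for every sequence of curves satisfying R4 if and only if $\kappa=0$. When $\Delta_*>0$, there is such a sequence for which the ratio tends in probability to*
$$\frac{4m\,\tau^{-1/(4m+1)}+\tau^{4m/(4m+1)}}{4m+1}.$$

### 3.2 Location of the Threshold

Let $\bar\kappa_m\in(0,1)$ solve
$$(1-\kappa)+(1-\kappa)^3=1+\frac1{2m}.$$
Thus $\bar\kappa_1=0.1387\ldots$ and $\bar\kappa_2=0.2216\ldots$.

**Theorem 3.** *For first differences, there is $\kappa_m^*\in(0,1)$ such that $\Delta_*>0$ for $\kappa<\kappa_m^*$ and $\Delta_*<0$ for $\kappa>\kappa_m^*$.*

*(a) If $m=1$, then $\kappa_1^*=\bar\kappa_1$, and $\sup_{\mu\in\mathcal M}\langle a_\mu\rangle\to0$ as $\kappa\downarrow\kappa_1^*$.*

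*(b) If $m\ge2$, then $\kappa_m^*<\bar\kappa_m$, and $\inf_{\mu\in\mathcal M}\langle a_\mu\rangle$ stays bounded away from zero as $\kappa\downarrow\kappa_m^*$.*

The quantity $\langle a_\mu\rangle$ is the limit of $\nu/n$ at $\lambda=\mu n^{-2m}$. Hence the transition is continuous for linear splines and has a jump for all higher orders. Numerical evaluation of (2), which is not used in any proof, gives $\kappa_2^*\approx0.21$ and a jump to about $0.12n$ degrees of freedom.

The next result shows exactly how much can be gained by changing the difference sequence.

**Theorem 4.** *(a) If $\kappa\ge1/2-1/(4m)$, then $\Delta_*<0$ for every difference sequence.*

*(b) If $\kappa<1/2-1/(4m)$, then $\Delta_*>0$ for some difference sequence. A sufficiently high power of a difference with sufficiently long lag has this property.*

For fixed $d$, the use of difference-based residuals to estimate $f$ is studied by Wang, Brown and Cai (2011). Li (1986) proves optimality of GCV for splines with independent errors. Undersmoothing caused by correlated errors is also well known; see Altman (1990), Hart (1991) and Opsomer, Wang and Yang (2001). Our constant $\tau$ is a spline analogue of a bandwidth factor in Chu and Marron (1991).

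In those studies of undersmoothing, the correlation is part of the model. Here it is created by the estimator. El Karoui and Purdom (2018) examine a related distortion of the marginal distribution of high-dimensional residuals. The consistency results for GCV in high-dimensional ridge regression of Patil et al. (2021) and Shinkyu (2026) concern a different criterion, which uses the influence matrix of the whole fit. We know of no earlier analysis of the substitution rule with $d$ proportional to $n$.

## 4 Computation and Tuning

The matrix $\Sigma$ can be computed from $X$. We can therefore use the criterion of Mallows (1973) with the correct residual covariance:
$$\mathcal C(\lambda)=\|\{I-A(\lambda)\}\mathbf r\|^2+2\hat\sigma^2\operatorname{tr}\{A(\lambda)\Sigma\},\qquad \hat\sigma^2=\frac{\|D\mathbf r\|^2}{\operatorname{tr}(W\Sigma)}.$$
This requires only a one-dimensional search, and $\Sigma$ is computed once.

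**Theorem 5.** *Let $\check\lambda$ minimize $\mathcal C$ over $[0,\infty]$. For every $\kappa\in[0,1)$ and every difference sequence,*
$$\frac{L(\check\lambda)}{\inf_\lambda L(\lambda)}\longrightarrow1$$
*in probability. The conclusion of Theorem 1(b) also holds with $\check\lambda$ in place of $\hat\lambda$.*

## 5 Discussion

Under R1–R4, the substitution rule is optimal well beyond the dimensions covered by its original justification. It nevertheless fails at moderate values of $d/n$. Theorem 5 shows that the failure belongs to the rule, since the same residuals permit optimal tuning.

We have not determined the rate when $\Delta_*=0$. Unequally spaced knots, difference sequences of growing length and penalized pilot estimates are also outside our results. CZS offer another GCV rule based on the full partial spline influence matrix. Our lower bounds do not concern that rule, and we draw no conclusion about their reported simulations.

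## 6 Proofs

We write $\mu=n^{2m}\lambda$ and often omit the arguments $\lambda$ and $\mu$. Positive constants $c,C$ do not depend on $n$ or $\lambda$. Put
$$S=(I+\gamma W)^{-2},\qquad \mathbf e=(I-\Pi)\epsilon,\qquad \mathcal B=\|(I-A)\mathbf f\|^2,\qquad \mathcal N=\mathcal B+\nu.$$
All $o_P$ terms involving $\lambda$ are uniform in $\lambda$.

### Spectral Calculations

Define the symmetric matrix $K$ by
$$n^{2m-1}\mathbf u'K\mathbf u=\min\{J_g^2:g\in\mathcal W_m,\ g(t_i)=u_i\text{ for all }i\}.$$
Then $A=(I+\mu K)^{-1}$. Define $K^\circ$ in the same way with $g$ restricted to be periodic. Fourier expansion shows that $K^\circ$ is circulant, with eigenvalues $k(2\pi j/n)$.

We have $K\le K^\circ$. The two quadratic forms agree whenever the natural interpolant is periodic, which imposes $m$ linear conditions on $\mathbf u$. Hence $K^\circ-K$ has rank at most $m$. Similarly, $W$ differs by rank at most $p$ from the circulant matrix with eigenvalues $w(2\pi j/n)$.

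Let $T=K(I+\mu K)^{-1}$. For $l=0,1,2$, uniformly in $\mu$,
$$\operatorname{tr}(A^lS)=n\langle a^ls\rangle+O(1),\qquad \operatorname{tr}(T^lS)=n\langle\rho^ls\rangle+O(1).\tag{3}$$
Indeed, each matrix differs from its circulant counterpart by a matrix of bounded rank and norm. The integrands have uniformly bounded variation, which controls the Riemann sums. The same formulas hold with $S,s$ replaced by $I,1$. Also, the empirical spectral distribution of $W$ converges to the distribution of $w$.

The function $k$ is strictly increasing on $[0,\pi]$, because $1/k$ is strictly convex on $(0,2\pi)$ and symmetric about $\pi$. On $(0,\pi]$ we have $1/k=\omega^{-2m}+O(1)$ and $1-s=O(\omega^2)$. Put $h=\mu^{-1/(2m)}$ and $c_m=\pi^{-1}\int_0^\infty(1+x^{2m})^{-1}dx$. As $h\to0$,
$$\begin{aligned}\langle a\rangle&=c_mh+O(h^{2m}),\\ \langle a^2\rangle&=\{1-1/(2m)\}c_mh+O(h^{2m}),\\ \langle(1-s)a\rangle&=O(h^{\min(3,2m)}).\end{aligned}\tag{4}$$
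Since $1-a=\mu\rho$, definition (2) gives, for $\mu>0$,
$$\langle1-a\rangle^2\Delta(\mu)=\bar s\,(2-\langle a\rangle)-\frac{\langle s(2a-a^2)\rangle}{\langle a\rangle}.\tag{5}$$
Equations (4) and (5) prove the stated limits at $\mu=\infty$.

Let $k_1\le\dots\le k_n$ be the eigenvalues of $K$, with orthonormal eigenvectors $\psi_j$. Let $P_j$ project onto the first $j$ eigenvectors. The first $m$ eigenvalues vanish. Taylor's formula shows that any $g\in\mathcal W_m$ is uniformly within $CJ_g$ of a polynomial of degree less than $m$, so $k_{m+1}\ge cn^{-2m}$. Interlacing with $K^\circ$ gives $k_{m+1}\le Cn^{-2m}$ and $k_n\le k(\pi)$. It also shows that $k_j$ is bounded away from zero when $j/n$ is.

These facts, (3), (4) and R4 imply
$$\nu\asymp\min(n,1+\lambda^{-1/(2m)}),\qquad cn\min(1,\lambda)^2\le\mathcal B\le Cn\min(1,\lambda).\tag{6}$$
Consequently $\ell_n=\inf_\lambda\mathcal N$ satisfies
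$$cn^{1/(4m+1)}\le\ell_n\le Cn^{1/(2m+1)}.\tag{7}$$

### Important Lemmas

We use two published facts. The first is the sub-Gaussian matrix bound
$$P\{\|Z\|>C(\sqrt n+\sqrt d+x)\}\le2e^{-x^2}$$
(Vershynin, 2018, Theorem 4.4.5). The second is Theorem 1.1 of Rudelson and Vershynin (2015). If a random vector has independent coordinates with densities bounded by $B$, then its orthogonal projection onto any $j$-dimensional subspace has density bounded by $(CB)^j$.

The deletion argument in the next proof follows the method of Silverstein and Bai (1995).

**Lemma 1.** *(i) With probability tending to one, $\|\Pi\mathbf u\|\le C\|D\mathbf u\|$ for every $\mathbf u$. In particular, $\|\Sigma\|\le C$.*

*(ii) For any nonrandom orthonormal basis $\mathbf u_1,\dots,\mathbf u_n$,*
$$\max_{j\le n}\Big|\frac1j\sum_{i\le j}\mathbf u_i'(\Sigma-vS)\mathbf u_i\Big|\overset P\longrightarrow0.$$

**Proof.** The matrix $\Pi$ is unchanged when $X$ is replaced by $Z$.

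(i) Since $w>0$ almost everywhere, there are $\eta>0$ and nonrandom orthogonal projections $P$ of rank $n'\ge d+\eta n$ such that $W\ge\eta P$ for large $n$. For a unit vector $\mathbf b$, the coordinates of $Z\mathbf b$ are independent and have uniformly bounded densities, by the second fact with $j=1$. Applying that fact again gives
$$P(\|PZ\mathbf b\|\le x\sqrt n)\le(Cx)^{n'}.$$
Take a $cx$-net of the unit sphere with at most $(C/x)^d$ points. The union bound over this net is at most $C^nx^{\eta n}$, which tends to zero for small fixed $x$. Together with the bound on $\|Z\|$, this shows that
$$\|Z\|\le C\sqrt n,\qquad Z'WZ\ge cnI\tag{8}$$
with probability tending to one. Part (i) follows from the formula for $\Pi$.

(ii) Fix $\theta>0$, on which constants may depend until the last paragraph. Define
$$Q=\{I+(\theta n)^{-1}ZZ'W\}^{-1}=I-Z(Z'WZ+\theta nI)^{-1}Z'W,\qquad H=WQ.$$
The matrix $H$ is symmetric, with $0\le H\le W$. Moreover, $\|Q\|\le1+C\|Z\|/\sqrt n$ has bounded moments of all orders.

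Let $Q_l,H_l$ be the matrices obtained by deleting column $\zeta_l$ of $Z$. Put $g_l=\theta n+\zeta_l'H_l\zeta_l\ge\theta n$. The Sherman–Morrison formula gives
$$Q=Q_l-\frac{Q_l\zeta_l\zeta_l'H_l}{g_l},\qquad I-Q=\sum_{l=1}^d\frac{\zeta_l\zeta_l'H_l}{g_l}.\tag{9}$$
Multiplying the second identity on the right by $Q'$ and using the first yields
$$Q'-QQ'=\sum_{l=1}^d\left\{\frac{\zeta_l\zeta_l'H_lQ_l'}{g_l}-\frac{(\zeta_l'H_l^2\zeta_l)\,\zeta_l\zeta_l'Q_l'}{g_l^2}\right\}.\tag{10}$$

For a nonrandom unit vector $\mathbf u$, independence shows that
$$\zeta_l'\mathbf u,\quad \zeta_l'H_l\mathbf u,\quad \zeta_l'Q_l'\mathbf u,\quad \zeta_l'H_lQ_l'\mathbf u,\quad \zeta_l'H_l^2\zeta_l/n$$
have bounded moments of all orders. By (9), deleting a column therefore changes any bilinear form of $Q$ or $QQ'$ in nonrandom unit vectors by $O(1/n)$ in $L^2$. It changes $\operatorname{tr}H$ and $\operatorname{tr}H^2$ by $O(1)$, since $H-H_l$ has rank at most one and bounded norm. The Efron–Stein inequality gives
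$$\operatorname{Var}(\mathbf u'QQ'\mathbf u)=O(1/n),\qquad \operatorname{Var}(\operatorname{tr}H^j)=O(n)\quad(j=1,2).\tag{11}$$

Set
$$\bar g=\theta+n^{-1}E\operatorname{tr}H,\qquad \bar h=n^{-1}E\operatorname{tr}H^2,\qquad \gamma_n=\frac d{n\bar g},\qquad v_n=1+\frac{\gamma_n\bar h}{\bar g}.$$
By (11) and the variance bound for quadratic forms, $g_l/n-\bar g$ and $\zeta_l'H_l^2\zeta_l/n-\bar h$ are $O(n^{-1/2})$ in $L^2$. Substitute these constants in (9) and (10), test against nonrandom unit vectors, and use $E\zeta_l\zeta_l'=I$. With errors in operator norm, we obtain
$$(I+\gamma_nW)EQ=I+O(n^{-1/2}),$$
$$(I+\gamma_nW)E(QQ')=v_nEQ'+O(n^{-1/2}).$$
Hence
$$E(QQ')=v_n(I+\gamma_nW)^{-2}+O(n^{-1/2}).\tag{12}$$

The relation $d/n=\gamma_n\bar g$ now shows that $\gamma_n$ tends to the unique nonnegative root $\gamma_\theta$ of
$$\kappa=\theta\gamma_\theta+1-\langle(1+\gamma_\theta w)^{-1}\rangle.$$
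Write $s_\theta=(1+\gamma_\theta w)^{-2}$. Since $H^2=WQQ'W$, equation (12) gives $\bar h=v_n\langle w^2s_\theta\rangle+o(1)$. Solving for $v_n$ gives
$$v_n\longrightarrow v_\theta=\frac{\theta+\langle w(1+\gamma_\theta w)^{-1}\rangle}{\theta+\langle ws_\theta\rangle}.$$
For $\xi_i=\mathbf u_i'\{QQ'-E(QQ')\}\mathbf u_i$, equation (11) implies
$$E\max_j\frac1j\sum_{i\le j}|\xi_i|\le\sum_{i\le n}\frac{E|\xi_i|}{i}=O(n^{-1/2}\log n).$$

Finally, on (8) we have $\|\Sigma-QQ'\|\le C\theta$ for $\theta\le1$, with $C$ independent of $\theta$. Also $\gamma_\theta\to\gamma$ and $v_\theta\to v$ as $\theta\downarrow0$. Letting first $n\to\infty$ and then $\theta\downarrow0$ proves (ii). $\square$

**Lemma 2.** *Uniformly in $\lambda\in[0,\infty]$,*
$$\|(I-A)\mathbf r\|^2=\|\mathbf e\|^2+\mathcal B-v\sigma^2n\langle s(2a-a^2)\rangle+o_P(\mathcal N),\tag{13}$$
$$nL=\mathcal B+v\sigma^2n\langle sa^2\rangle+o_P(\mathcal N),\tag{14}$$
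$$n\,\mathrm{GCV}=\|\mathbf e\|^2+\mathcal B+v\sigma^2\nu\,\Delta(\mu)+o_P(\mathcal N).\tag{15}$$
*With probability tending to one, $c\mathcal N\le nL\le C\mathcal N$ for all $\lambda$.*

**Proof.** Expectations in this proof are conditional on $X$, on the event (8).

*Quadratic terms.* By R3, $\|P_j\mathbf e\|^2$ has mean $\sigma^2\operatorname{tr}(P_j\Sigma)$ and variance at most $Cj$. Fix $\eta>0$, and apply Chebyshev's inequality with deviation $\eta j$ at the distinct points
$$j=\min\{n,\lceil(1+\eta)^l\ell_n^{1/2}\rceil\},\qquad l=0,1,\dots.$$
The failure probabilities sum to $O(\ell_n^{-1/2})$. The sequence $\|P_j\mathbf e\|^2$ is nondecreasing, and $\operatorname{tr}(P_jS)$ has increments in $[0,1]$. Using Lemma 1(ii) and letting $\eta\downarrow0$, we obtain
$$\max_{j\le n}\frac{\big|\|P_j\mathbf e\|^2-v\sigma^2\operatorname{tr}(P_jS)\big|}{j+\ell_n}=o_P(1).$$

Summation by parts now gives
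$$|\mathbf e'M\mathbf e-v\sigma^2\operatorname{tr}(MS)|\le o_P(1)\{\operatorname{tr}M+\ell_n\|M\|\},$$
simultaneously for all $M=\sum_jb_j\psi_j\psi_j'$ with $b_1\ge\dots\ge b_n\ge0$. Apply this to $A$, $A^2$, $I$ and $k(\pi)^2I-T^2$. By (3),
$$\begin{aligned}\mathbf e'A^l\mathbf e&=v\sigma^2n\langle sa^l\rangle+o_P(\mathcal N)\qquad(l=1,2),\\ \|\mathbf e\|^2&=v\sigma^2n\bar s+o_P(n),\\ \|T\mathbf e\|^2&=v\sigma^2n\langle s\rho^2\rangle+o_P(n).\end{aligned}\tag{16}$$

*Cross terms.* Let $M$ be $(I-A)^2$ or $A(I-A)$, and put $F(u)=\mathbf f'M\mathbf e$ at $\lambda=e^u$. Since $\partial_uA=-A(I-A)$, we have
$$E\{F^2+(\partial_uF)^2\}\le C\mathcal B,\qquad |\partial_u\log\mathcal B|\le2.$$
On a unit interval, $\sup F^2\le\int\{2F^2+(\partial_uF)^2\}$. Summing over $O(\log n)$ such intervals yields
$$\sup_{n^{-2m}\le\lambda\le n}F^2/\mathcal B=O_P(\log n).$$
For $\lambda<n^{-2m}$, (6) gives $|F|\le\mathcal B^{1/2}\|\mathbf e\|=O_P(1)$. For $\lambda>n$, we have $\|A(\lambda)-A(n)\|\le C/n$, so $F$ differs from its value at $\lambda=n$ by $O_P(1)$. By (7), $F=o_P(\mathcal N)$ over the whole range.

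*Expansions of the residuals and loss.* Because $\sum_j\alpha_j=0$,
$$\|D\mathbf f\|^2\le C\sum_i\{f(t_{i+1})-f(t_i)\}^2\le C\|f'\|_2^2/n\le C/n.$$
Lemma 1(i) therefore gives $\|\Pi\mathbf f\|=O_P(n^{-1/2})$. Replacing $\mathbf r$ by $\mathbf f+\mathbf e$ changes the left sides of (13) and (14) by $O_P(1)$. Expanding the squares proves both equations. The bounds on $nL$ follow from $\langle sa^2\rangle\asymp\langle a\rangle$ and (3).

*Expansion of GCV.* For $\mu\le1$, write $\mathrm{GCV}=n\|T\mathbf r\|^2/(\operatorname{tr}T)^2$. Since $\|T\mathbf f\|^2\le C\mathbf f'K\mathbf f=o(1)$, equations (3) and (16) give
$$\mathrm{GCV}=v\sigma^2G(\mu)+o_P(1).$$
In this range $\nu\asymp n$ and $\mathcal B=o(1)$, so (15) follows.

For $\mu\ge1$, put $\delta=1-\nu/n=\langle1-a\rangle+O(1/n)\ge c$. By (16),
$$(1-\delta^2)\|\mathbf e\|^2=v\sigma^2\bar s\,n\langle a\rangle(2-\langle a\rangle)+o_P(\mathcal N).$$
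Combining this with (13) and (5) gives
$$n\,\mathrm{GCV}-\|\mathbf e\|^2=\delta^{-2}\mathcal B+v\sigma^2\nu\Delta(\mu)+o_P(\mathcal N).$$
Finally, (6) implies $\min(\nu,\mathcal B)\le Cn^{1/(2m+1)}$. Thus $(\delta^{-2}-1)\mathcal B\le C\nu\mathcal B/n=o(\mathcal N)$, which proves (15). $\square$

### Proof of Theorem 1

Since $\Delta_*>0$, equation (15) shows that $n\,\mathrm{GCV}-\|\mathbf e\|^2$ lies between $c\mathcal N$ and $C\mathcal N$ for all $\lambda$, with probability tending to one. Hence $\mathcal N(\hat\lambda)\le C\ell_n$. The same holds for a minimizer $\lambda^\circ$ of $L$. The two rates in (a) follow from (7).

On the set $\{\mathcal N\le C\ell_n\}$, we have $\mu\to\infty$ uniformly. Put $\mathcal V=v\sigma^2\{1-1/(2m)\}\nu$. By (4), (14) and (15), on this set,
$$nL=\mathcal B+\mathcal V+o_P(\mathcal N),\qquad n\,\mathrm{GCV}-\|\mathbf e\|^2=\mathcal B+\tau\mathcal V+o_P(\mathcal N).\tag{17}$$
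Since $0<\tau\le1$,
$$\mathcal B+\tau\mathcal V\le\mathcal B+\mathcal V\le\tau^{-1}(\mathcal B+\tau\mathcal V).$$
Comparing GCV at $\hat\lambda$ and $\lambda^\circ$ completes (a).

For (b), equation (6) gives $\hat\lambda\ge\lambda_1:=cn^{-2m/(2m+1)}$ with probability tending to one. The norm $\|A\epsilon\|$ is nonincreasing in $\lambda$, and $E\|A(\lambda_1)\epsilon\|^2\le\sigma^2\nu(\lambda_1)$. The error bound follows from
$$\|A(\mathbf y-X\hat\beta)-\mathbf f\|\le\mathcal B^{1/2}+\|A\epsilon\|+\|X(\hat\beta-\beta)\|.$$

The squared roughness of the spline fitted to $\mathbf u$ is
$$n^{2m-1}\mathbf u'AKA\mathbf u=(n\lambda)^{-1}\mathbf u'A(I-A)\mathbf u,$$
which is also nonincreasing in $\lambda$. For $\mathbf u=\mathbf f$, it is at most $J_f^2$. For $\mathbf u=\epsilon$, its mean at $\lambda_1$ is at most $\sigma^2\nu(\lambda_1)/(n\lambda_1)=O(1)$. For $\mathbf u=X(\beta-\hat\beta)$ and $\lambda\ge\lambda_1$, it is at most $\|\mathbf u\|_n^2/\lambda_1=O_P(1)$. The triangle inequality proves the roughness bound. $\square$

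### Proof of Theorem 2

The condition $\Delta_*<0$ implies $\min G<G(\infty)$. Thus $\mathcal M$ is compact and excludes infinity. Since $\mathcal N\le Cn$, equation (15) gives
$$\mathrm{GCV}-\|\mathbf e\|^2/n=\mathcal B/n+v\sigma^2\{G(\mu)-\bar s\}+o_P(1).$$
The first term on the right is nonnegative and tends to zero at any fixed finite $\mu$. Therefore $G(n^{2m}\hat\lambda)\le\min G+o_P(1)$, proving convergence to $\mathcal M$.

With probability tending to one, we now have $n^{2m}\hat\lambda\le C$. It follows that $A=A(\hat\lambda)\ge cI$, so $\nu(\hat\lambda)\ge cn$. Also $\mathcal B(\hat\lambda)=o(1)$ by (6).

If $\mathcal L$ is a subspace depending only on $X$, R3 gives
$$\operatorname{dist}(\epsilon,\mathcal L)^2=\sigma^2(n-\dim\mathcal L)+O_P(\sqrt n).\tag{18}$$
For every $\mathbf b$,
$$\|A(\mathbf y-X\mathbf b)-\mathbf f\|\ge c\operatorname{dist}(\epsilon,\operatorname{col}X)-\mathcal B^{1/2}.$$
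Since $\kappa<1$, equation (18) proves the lower bound on the error.

For the roughness, take $j=\lfloor(1-\kappa)n/2\rfloor$. Then $k_{j+1}\ge c$ and
$$\|(I-P_j)\mathbf f\|^2\le\mathbf f'K\mathbf f/k_{j+1}=o(1).$$
Hence, uniformly in $\mathbf b$,
$$J_{\hat f_{\mathbf b}}\ge cn^{m-1/2}\|(I-P_j)(\mathbf y-X\mathbf b)\|\ge cn^{m-1/2}\{\operatorname{dist}(\epsilon,\operatorname{col}X+\operatorname{col}P_j)-o(1)\}.$$
Another application of (18) finishes the proof. $\square$

### Proof of Corollary 1

If $\kappa=0$, then $s=1$. The strict Cauchy–Schwarz inequality gives $G(\mu)>1$ for finite $\mu$, and $\Delta(\infty)=1-1/(2m)>0$. Thus $\Delta_*>0$ and $\tau=1$, so Theorem 1 gives optimality.

For the remaining assertions, let $f$ be the natural spline interpolating $\sqrt n\,\psi_{m+1}$. It satisfies R4, with $J_f^2=\xi:=n^{2m}k_{m+1}\asymp1$, and
$$\mathcal B=n\{\xi\lambda/(1+\xi\lambda)\}^2.$$
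Let $\lambda_0$ minimize
$$n\xi^2\lambda^2+v\sigma^2\{1-1/(2m)\}c_m\lambda^{-1/(2m)},$$
and put $\mathcal B_0=n\xi^2\lambda_0^2$. The expansions (17) do not depend on the sign of $\Delta_*$. Uniformly for $t$ in compact subsets of $(0,\infty)$, they give
$$\frac{nL(t\lambda_0)}{\mathcal B_0}\overset P\to t^2+4mt^{-1/(2m)},\qquad \frac{n\,\mathrm{GCV}(t\lambda_0)-\|\mathbf e\|^2}{\mathcal B_0}\overset P\to t^2+4m\tau t^{-1/(2m)}.$$
Outside a sufficiently large compact set, $\mathcal N/\mathcal B_0$ is arbitrarily large, by monotonicity of $\mathcal B$ and $\nu$.

The first limit has its unique minimum at $t=1$. If $\kappa>0$, then $\tau<1$ and the second limit has positive derivative there. Thus $\hat\lambda/\lambda_0$ avoids a neighborhood of one with probability tending to one, and optimality fails.

If $\Delta_*>0$, then $\mathcal N(\hat\lambda)\le C\ell_n$ with probability tending to one. Consequently $\hat\lambda/\lambda_0$ tends to the minimizer $\tau^{2m/(4m+1)}$ of the second limit. Substitution in the first gives the stated ratio. $\square$

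### Proof of Theorem 3

Here $w=2-2\cos\omega$. Put $x=1-\kappa$. Direct integration gives
$$x=(1+4\gamma)^{-1/2},\qquad \bar s=\frac{x+x^3}{2}.$$
Thus $\Delta(\infty)$ vanishes exactly at $\kappa=\bar\kappa_m$.

Increasing $\gamma$ multiplies $s$ by a strictly decreasing function of $\omega$, whereas $\rho_\mu^2$ is strictly increasing in $\omega$. By Chebyshev's association inequality, $\langle s\rho_\mu^2\rangle/\bar s$ is strictly decreasing in $\kappa$. Hence so is $\Delta(\mu)/\bar s$ for every finite $\mu$. The same is true at $\mu=\infty$ by the explicit formula.

For finite $\mu$, we can write $\Delta(\mu)=\langle s\phi_\mu\rangle$, where
$$\phi_\mu=\frac{\rho_\mu^2/\langle\rho_\mu\rangle^2-1}{\langle a_\mu\rangle}.$$
The quantity $\langle|\phi_\mu|\rangle$ is bounded uniformly in $\mu$. This is immediate for $\mu\le1$, and for $\mu\ge1$ the numerator is bounded in absolute value by $C(a+\langle a\rangle)$. Therefore $\Delta$ is continuous in $\kappa$, uniformly in $\mu$.

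It follows that $\Delta_*/\bar s$ is continuous and strictly decreasing. It is positive at $\kappa=0$ and nonpositive at $\bar\kappa_m$. Its unique zero $\kappa_m^*$ therefore lies in $(0,\bar\kappa_m]$.

(a) When $m=1$, we have $k=w$. Put $y=\langle a_\mu\rangle=(1+4\mu)^{-1/2}$. Partial fractions give
$$\Big\langle\frac1{(1+\gamma w)(1+\mu w)}\Big\rangle=\frac{xy(1+xy)}{x+y}.$$
Apply $\partial_\gamma\partial_\mu=4x^3y^3\partial_x\partial_y$ and use $\langle\rho_\mu\rangle=4y^2/(1+y)$. This yields
$$G(\mu)=\frac{x^4(1+y)^2(1+x^2+3xy+y^2)}{2(x+y)^3}.$$
Consequently,
$$\begin{aligned}\frac{2(x+y)^3}{x}\Delta(\mu)={}&x^2(2x+2x^3-3)+x(x^4+6x^3-x^2-3)\,y\\&+(3x^4+2x^3-x^2-1)\,y^2+x^3y^3.\end{aligned}$$
At $x=1-\bar\kappa_1\in(0.86,0.87)$, the constant coefficient is zero and the other three are positive. Thus $\kappa_1^*=\bar\kappa_1$, and at this value $\Delta>0$ for every finite $\mu$. Since $\Delta<0$ on $\mathcal M$ above the threshold, continuity forces $\mathcal M$ to escape to infinity as $\kappa\downarrow\kappa_1^*$.

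(b) When $m\ge2$, equations (4) and (5) give
$$\langle1-a\rangle^2\Delta(\mu)=\Delta(\infty)-\bar s\,c_mh+O(h^2).$$
At $\kappa=\bar\kappa_m$, this is negative for small $h>0$. Hence $\kappa_m^*<\bar\kappa_m$, and $\Delta(\infty)>0$ at $\kappa_m^*$. By continuity, there is a finite $\mu_1$ such that $\Delta>0$ on $[\mu_1,\infty]$ for all $\kappa$ near $\kappa_m^*$. Just above the threshold we therefore have $\mathcal M\subset[0,\mu_1]$, proving the jump. $\square$

### Proof of Theorem 4

(a) For $\kappa>0$ and any difference sequence,
$$\bar s<\langle(1+\gamma w)^{-1}\rangle=1-\kappa.$$
Thus $\Delta(\infty)<1-2\kappa-1/(2m)\le0$.

(b) The case $\kappa=0$ was covered in Corollary 1. For $\kappa>0$, take the $l$th power of the lag-$N$ difference, so that
$$w(\omega)=(2-2\cos N\omega)^l.$$
Neither $\gamma$ nor $\bar s$ depends on $N$. Moreover,
$$0\le1-\kappa-\bar s=\Big\langle\frac{\gamma w}{(1+\gamma w)^2}\Big\rangle\le\sup_{u\in\mathbb R}\big\langle e^{-l|\log(2-2\cos\omega)-u|}\big\rangle.$$
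The right side tends to zero as $l\to\infty$, because $\log(2-2\cos\omega)$ has an atomless distribution under uniform $\omega$. Fix $l$ so large that $2\bar s>1+1/(2m)$.

Since $s\le1$, equation (5) gives
$$\langle1-a\rangle^2\Delta(\mu)\ge\bar s(2-\langle a\rangle)-2+\frac{\langle a^2\rangle}{\langle a\rangle}.$$
The right side does not depend on $N$, and it tends to $2\bar s-1-1/(2m)>0$ as $\mu\to\infty$. Hence $\Delta>0$ on some interval $[\mu_1,\infty]$, for every $N$.

As $N\to\infty$, the periodic function $s$ converges weakly to its mean $\bar s$. The family $\{\rho_\mu^2:0\le\mu\le\mu_1\}$ is compact in $C[0,\pi]$. Therefore, uniformly on $[0,\mu_1]$,
$$G(\mu)\longrightarrow\bar s\,\frac{\langle\rho_\mu^2\rangle}{\langle\rho_\mu\rangle^2}>\bar s.$$
A sufficiently large fixed $N$ gives $\Delta_*>0$. $\square$

### Proof of Theorem 5

Apply Lemma 1(ii) and summation by parts in the eigenbases of $W$ and $K$. We obtain
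$$n^{-1}\operatorname{tr}(W\Sigma)\overset P\to v\langle ws\rangle>0,\qquad \operatorname{tr}(A\Sigma)=vn\langle sa\rangle+o_P(\mathcal N).$$
Since $\|D\mathbf f\|$ and $\|\Pi\mathbf f\|$ are $O_P(n^{-1/2})$, the conditional variance bound for quadratic forms gives
$$\|D\mathbf r\|^2=\sigma^2\operatorname{tr}(W\Sigma)+O_P(\sqrt n).$$
Thus $\hat\sigma^2\to\sigma^2$ in probability. Equations (13) and (14) now imply
$$\mathcal C(\lambda)-\|\mathbf e\|^2=nL(\lambda)+o_P(\mathcal N)=nL(\lambda)\{1+o_P(1)\},$$
uniformly in $\lambda$. This proves optimality and gives $\mathcal N(\check\lambda)\le C\ell_n$ with probability tending to one. The proof of Theorem 1(b) uses only this last property of the selected parameter. $\square$

## Literature Cited

Altman, N. S. (1990). Kernel smoothing of data with correlated errors. *Journal of the American Statistical Association* **85**, 749–759.

Cheng, G., Zhang, H. H. and Shang, Z. (2013). Sparse and efficient estimation for partial spline models with increasing dimension. arXiv:1310.8633.

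Chu, C.-K. and Marron, J. S. (1991). Comparison of two bandwidth selectors with dependent errors. *Annals of Statistics* **19**, 1906–1918.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numerische Mathematik* **31**, 377–403.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *Journal of Machine Learning Research* **19**(5), 1–66.

Hart, J. D. (1991). Kernel regression estimation with time series errors. *Journal of the Royal Statistical Society, Series B* **53**, 173–187.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Annals of Statistics* **14**, 1101–1112.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics* **15**, 661–675.

Müller, P. and van de Geer, S. (2015). The partial linear model in high dimensions. *Scandinavian Journal of Statistics* **42**, 580–608.

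Opsomer, J., Wang, Y. and Yang, Y. (2001). Nonparametric regression with correlated errors. *Statistical Science* **16**, 134–153.

Patil, P., Wei, Y., Rinaldo, A. and Tibshirani, R. J. (2021). Uniform consistency of cross-validation estimators for high-dimensional ridge regression. *Proceedings of AISTATS 2021*.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices* **2015**, 9594–9617.

Shinkyu, A. (2026). Uniform consistency of generalized cross-validation for ridge regression in high-dimensional misspecified linear models. arXiv:2601.13955.

Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis* **54**, 175–192.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

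Wahba, G. (1990). *Spline Models for Observational Data*. SIAM, Philadelphia.

Wang, L., Brown, L. D. and Cai, T. T. (2011). A difference based approach to the semiparametric partial linear model. *Electronic Journal of Statistics* **5**, 619–641.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters* **57**, 135–143.

Yu, Z., Levine, M. and Cheng, G. (2019). Minimax optimal estimation in partially linear additive models under high dimension. *Bernoulli* **25**, 1289–1325.
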